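# The Limits of DualDICE: Horizon-Free Minimax Rates with a Bounded-Span Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** DualDICE evaluates a policy from $N$ logged transitions by fitting a stationary distribution correction together with a critic. Its mean squared error (MSE) is known to be $\widetilde O(\epsilon_{approx}+N^{-1/2})$ under exact optimization. We determine how far this bound can be improved uniformly in the discount factor, for bounded corrections, finite function classes and critics of span at most $B$. For every penalty $f(t)=|t|^p/p$ with $1<p<\infty$, classes of fixed size, and $N$ above a power of $B$, the minimax MSE is of order
$$\epsilon_{approx}+(B/N)^{2/3}.$$
We prove the lower bound for all estimators and give a new estimator that attains it. Two further examples show that DualDICE itself can have MSE of order $N^{-1/2}$ with two-element classes, and that at long horizons no estimator beats $N^{-1/2}$ without a restriction on the size of the critic class.

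## 1 Introduction

Off-policy evaluation estimates the value of a policy from data that the policy did not generate. For long horizons, a common approach reweights each transition by a *stationary distribution correction*, the ratio of the policy's occupancy to the data distribution [7]. This avoids products of importance weights along trajectories.

Nachum, Chow, Dai and Li [1] showed how to learn the correction without knowing the behavior policy. Their method, DualDICE, identifies it as one half of a saddle point. The other half, the *critic*, is a value function whose reward is determined by the correction itself. Their MSE bound has a statistical term of order $N^{-1/2}$, and they ask how the convex penalty $f$ affects accuracy. Huang and Jiang [2] obtain the same rate assuming only that the saddle point is realizable, and raise the question of faster rates.

Recent methods drop the critic class and use the contraction supplied by discounting [5, 6]. They reach squared error of order $1/N$ at a fixed discount factor $\gamma$, but these bounds diverge as $\gamma\to1$. The noise in the DualDICE objective does not diverge as long as the critics have bounded span. We therefore ask for the best guarantee that this saddle point supports *uniformly in $\gamma$*.

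For bounded corrections and finite classes with bounded-span critics, the answer is $N^{-2/3}$, for every power penalty. We prove a lower bound and match it with a new estimator, *GapDICE*. The linear dependence on the approximation error cannot be improved by any method. Attaining the optimal rate requires a critic class, but DualDICE does not attain it even when the class has two elements.

## 2 Background

Let $X=S\times A$ be a finite state-action space of arbitrary size. A target policy $\pi$ induces a transition kernel $P$ and an initial distribution $\beta$ on $X$. Rewards lie in $[0,1]$, and $\gamma\in[0,1)$.

### 2.1 Off-Policy Policy Evaluation

We observe $N$ i.i.d. tuples $(x,r,x',x_0)$. Here $x$ is drawn from an unknown distribution $d^{\mathcal D}$ of full support, $r$ is its reward, $x'\sim P(\cdot|x)$, and $x_0\sim\beta$ independently. We write $\mathbb E$ for expectation, $\hat{\mathbb E}$ for the sample average, and $\|\cdot\|_k$ for the $L^k(d^{\mathcal D})$ norm. Functions written without an argument are evaluated at $x$.

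The occupancy is $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\beta P^t$, the correction is $w=d^\pi/d^{\mathcal D}$, and the policy value is $\rho=\mathbb E[wr]$. For $k:X\to\mathbb R$, put $\Delta k=k(x)-\gamma k(x')$. The correction satisfies the flow equation
$$\mathbb E[w\,\Delta k]=(1-\gamma)\,\mathbb E[k(x_0)]\quad\text{for all }k.\tag{1}$$

### 2.2 The DualDICE Saddle Point

Fix $p\in(1,\infty)$ and $f(t)=|t|^p/p$. Let $q=p/(p-1)$, so that the conjugate is $f^*(t)=|t|^q/q$. Its derivative for $t\ge0$ is $\phi(t)=t^{q-1}$. The DualDICE objective is $J=\mathbb E[j]$, where
$$j(\nu,\zeta)=\zeta\,\Delta\nu-f^*(\zeta)-(1-\gamma)\nu(x_0).$$
Its saddle point is $(\nu^*,w)$, with $\nu^*=(I-\gamma P)^{-1}\phi(w)$. Equivalently,
$$\mathbb E[\Delta\nu^*\mid x]=\phi(w(x)).\tag{2}$$
DualDICE solves $\min_{\nu\in\mathcal F}\max_{\zeta\in\mathcal H}\hat{\mathbb E}[j(\nu,\zeta)]$ and reports $\hat{\mathbb E}[\hat\zeta r]$.

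### 2.3 Horizon-Free Estimation

The critic contains an additive constant of order $1/(1-\gamma)$, which enters $j$ only after multiplication by $1-\gamma$. We therefore measure critics by $\operatorname{span}(\nu)=\max\nu-\min\nu$, as is customary for average rewards [13].

**Assumption 1 (Boundedness).** The classes $\mathcal F,\mathcal H$ are finite. For some $C\ge2$ and $B\ge1$:

- $w$ and every $\zeta\in\mathcal H$ take values in $[0,C]$;
- every $\nu\in\mathcal F$ satisfies $\operatorname{span}(\nu)\le B$ and $(1-\gamma)\|\nu\|_\infty\le C^q$.

The last inequality always holds for $\nu^*$. No mixing is assumed. For example, if $w\equiv1$, then $\nu^*$ has span zero whatever the dynamics.

As in [1], approximation is measured in $L^1$:
$$\epsilon_{approx}=\min_{\zeta\in\mathcal H}\Big\{B\|\zeta-w\|_1+\|\phi(\zeta)-\phi(w)\|_1\Big\}+\min_{\nu\in\mathcal F}\mathbb E\Big[|\Delta(\nu-\nu^*)|+(1-\gamma)|(\nu-\nu^*)(x_0)|\Big].\tag{3}$$
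For $p\le2$, the term involving $\phi$ is at most a constant times the term before it.

Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $p$ and $C$. In particular, they do not depend on $\gamma$, $B$ or $|X|$.

## 3 GapDICE and the Minimax Rate

### 3.1 The Key Idea

We first explain the exponent informally. Consider two states that exchange probability at a small rate $h$. Shifting their occupancy by $\tau$ changes the switching probabilities by about $h\tau$. This change is undetectable when $Nh\tau^2\lesssim1$.

The critic's reward is $\phi(w)$, so the same shift gives the critic a span of about $\tau/h$. The span bound therefore permits $h\approx\tau/B$. The largest undetectable shift then satisfies
$$\tau^3\approx B/N.$$
Our upper bound shows that no realizable problem has a worse exponent.

### 3.2 Derivation

**Comparing Pairs.** Equations (1) and (2) give, for all $\nu$ and all $\zeta\ge0$,
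$$J(\nu,w)-J(\nu^*,\zeta)=S(\zeta):=\mathbb E\big[f^*(\zeta)-f^*(w)-\phi(w)(\zeta-w)\big].\tag{4}$$
We accordingly compare two pairs $\theta=(\nu,\zeta)$ and $\theta'=(\nu',\zeta')$ in $\Theta=\mathcal F\times\mathcal H$ through the gap
$$G(\theta,\theta')=j(\nu,\zeta')-j(\nu',\zeta).$$
Take $p=2$, let $\theta'$ be the true pair, and put $R=\|\zeta-w\|_2$. The gap has mean $R^2/2$. Its variance can stay of constant order as $R\to0$, because $\nu$ may be far from $\nu^*$. This produces the rate $R^2\approx N^{-1/2}$.

**Controlling the Variance.** Write $\bar\nu=\nu-\min\nu$ and define
$$T_1(\theta,\theta')=\zeta'\,\big(\Delta\nu-\phi(\zeta)\big),\qquad T_2(\theta,\theta')=\frac{\bar\nu-\bar\nu'}{B}\,T_1(\theta,\theta').$$
Both have mean zero when $\theta$ is the true pair. Lemma 10 shows that if their means are $O(R)$, then the gap against the true pair has variance of order $R$, for fixed $B$. Balancing $R^2$ against $\sqrt{R/N}$ gives $R^2\approx N^{-2/3}$.

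### 3.3 Extension to General Exponents

For $p<2$, the divergence $S$ loses its curvature where $w$ is small. We control this region by using the critic as a Lyapunov function. Put $k=(\max\nu'-\nu')\operatorname{sign}(\zeta-\zeta')$ and
$$T_3(\theta,\theta')=\zeta\,\Delta k-(1-\gamma)k(x_0).$$
Let $\hat V(\theta)=\max_{\theta'\in\Theta,\ i\le3}|\hat{\mathbb E}[T_i(\theta,\theta')]|$. GapDICE returns
$$(\hat\nu,\hat\zeta)\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}\ \Phi(\theta,\theta'),\qquad \Phi(\theta,\theta')=\hat{\mathbb E}[G(\theta,\theta')]+\hat V(\theta)^2-\hat V(\theta')^2,\tag{5}$$
and $\hat\rho=\hat{\mathbb E}[\hat\zeta r]$. It needs neither the behavior policy nor the value of $\epsilon_{approx}$.

### 3.4 Theoretical Guarantees

An *instance* is a choice of $P$, $\beta$, $d^{\mathcal D}$ and rewards. Our lower bounds for arbitrary estimators allow them to know $\gamma$, the classes, $\beta$, $d^{\mathcal D}$ and the reward function. All proofs are in the Appendix.

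**Theorem 2 (Statistical lower bound).** Let $\gamma\in[1/2,1)$, $B\ge1$, and $K,N\in\mathbb N$. There are classes of size $2^K$ and a family of instances on $2K$ states, satisfying Assumption 1 with $\epsilon_{approx}=0$, such that every estimator $\hat w$ has, on some instance,
$$\mathbb E\|\hat w-w\|_1^2\ \gtrsim\ \min\Big\{1,\ \Big(\frac{BK}{N}\Big)^{2/3},\ \frac{K}{(1-\gamma)N}\Big\}.$$
For $K=1$, the same bound holds for $\mathbb E(\hat\rho-\rho)^2$, for every estimator $\hat\rho$.

For $K=1$ and $N\ge B$, the middle term is the minimum once $1/(1-\gamma)\ge(B^2N)^{1/3}$.

**Theorem 3 (Approximation lower bound).** There is $c_0=c_0(p)>0$ such that the following holds whenever $\epsilon\in(0,1]$, $B\ge1$ and $1-\gamma\le c_0\sqrt\epsilon/B$. For every $N$, there are two-element classes and a finite family of instances, satisfying Assumption 1 with $\epsilon_{approx}\le\epsilon$, on which every estimator of $\rho$ has worst-case MSE $\gtrsim\epsilon$.

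**Theorem 4 (Upper bound).** Under Assumption 1, let $\delta\in(0,1)$, $L=\log(2|\mathcal F||\mathcal H|/\delta)$ and $\bar p=\min(p,2)$. For every $\gamma\in[0,1)$, GapDICE satisfies, with probability at least $1-\delta$,
$$(\hat\rho-\rho)^2+\|\hat\zeta-w\|_1^2\ \lesssim\ \Gamma:=\epsilon_{approx}+\Big(\frac{BL}{N}\Big)^{2/3}+\Big(\frac{B^2L}{N}\Big)^{2/(4-\bar p)}.$$
For $p\ge2$, the bound also holds for $\|\hat\zeta-w\|_2^2$. The same bounds hold in expectation with $L=\log(2|\mathcal F||\mathcal H|)$.

The last term has lower order in $N$ for every $p>1$. At $p=2$ it equals $B^2L/N$. It is at most the middle term when $N/L\ge B^{(2+\bar p)/(\bar p-1)}$, which gives our main result.

**Corollary 5 (Minimax rate).** Let $\mathcal R(N,B,\epsilon)$ be the supremum, over $\gamma$, $X$ and classes of size at most $m$, of the minimax MSE for $\rho$ over instances satisfying Assumption 1 and $\epsilon_{approx}\le\epsilon$. For $m\ge2$, $\epsilon\in[0,1]$ and $N\ge B^{(2+\bar p)/(\bar p-1)}$,
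$$\mathcal R(N,B,\epsilon)\asymp\epsilon+(B/N)^{2/3},$$
with constants depending only on $p$, $C$ and $m$.

For estimating $w$, Theorem 2 shows that the power of the logarithmic class size in the leading term is also optimal.

The next result shows that a better analysis of DualDICE cannot give this rate.

**Theorem 6 (DualDICE is suboptimal).** For every $\gamma\in[0,1)$ and $N\ge N_0(p)$, there are a four-state instance and two-element classes, satisfying Assumption 1 with $B=1$ and $\epsilon_{approx}=0$, on which exactly optimized DualDICE has MSE $\gtrsim N^{-1/2}$. This holds for either order of $\min$ and $\max$, and also for the convex hulls of the classes.

Nor can the rate be obtained from a class of corrections alone, even if the true critic is known to have small span.

**Theorem 7 (A critic class is necessary).** Let $1-\gamma\le1/(36\sqrt N)$. There are a two-element class $\mathcal H$ and a finite family of instances with $w\in\mathcal H$, $1/2\le w\le3/2$ and $\operatorname{span}(\nu^*)\le1$, on which every estimator of $\rho$ has worst-case MSE $\gtrsim N^{-1/2}$.

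## 4 Related Work

**Realizable Saddle Points.** The closest result is that of Huang and Jiang [2], which builds on [3]. For strongly convex regularizers, it gives $\|\hat\zeta-w\|_2=O(N^{-1/4})$ when the saddle point is realizable. Bennett et al. [4] obtain the same exponent for instrumental variable regression. For the quadratic objective, with error measured under $d^{\mathcal D}$, Theorem 4 improves this to $N^{-1/3}$ without a horizon factor, and Theorem 2 rules out a further improvement. We do not treat the other error distributions allowed in [2].

**Fast Rates under Other Assumptions.** Parametric rates for $\rho$ are available when both $w$ and the value function of the actual reward are realizable [8]. With suitably matched linear classes, DualDICE coincides with fitted value estimation [9]. Van der Laan and Kallus [5] estimate $w$ through a KL contraction, with no critic class. Van der Laan, Syrgkanis and Kallus [6] select among finitely many corrections with squared Hellinger error $\widetilde O((1-\gamma)^{-2}/N)$, under realizability, one-step coverage and bounded log-ratios. That bound is better than ours at fixed $\gamma$. With a realizable critic and fixed $B$, ours is better once the horizon exceeds order $N^{1/6}$.

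**Techniques.** Pairwise selection and sign tests come from density estimation [10]. Importance-weighted Bellman moments against pairwise differences, like $T_2$, appear in [6]. There they measure value-function error, whereas here they bound the variance of the duality gap. Squared constraint penalties are used in offline RL in [11], and inequality (8) is a form of the Dirichlet identity for temporal-difference learning [12]. Our lower bounds use the methods of Le Cam and Assouad [17], slowly switching chains as in [14], random relabeling as in [15], and a variant of the lifted walk of [16].

## 5 Conclusions

For finite classes with bounded corrections and bounded-span critics, the approximation term in the DualDICE guarantee is optimal uniformly in the horizon. The statistical term improves from $N^{-1/2}$ to $N^{-2/3}$ and no further. Changing the power $p$ does not change this exponent.

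Three questions remain open: (1) whether an efficient algorithm attains the rate, since GapDICE enumerates pairs; (2) the sharp dependence on $C$; and (3) the sharp dependence on class size when only $\rho$ is estimated.

## A Proof of the Upper Bound

Write $\eta=\epsilon_{approx}$, and let $\theta^\circ=(\nu^\circ,\zeta^\circ)$ attain the minima in (3). For $\theta=(\nu,\zeta)\in\Theta$, define
$$V(\theta)=\max_{\theta',i}|\mathbb E[T_i(\theta,\theta')]|,\qquad R=R(\theta)=\sqrt{S(\zeta)}+V(\theta)+\eta.$$
Since $\Delta\nu=\gamma(\nu(x)-\nu(x'))+(1-\gamma)\nu(x)$, each of $|\Delta\nu|$, $|G|$ and $|T_i|$ is $O(B)$.

We use two scalar inequalities. For $s,t\in[0,C]$, not both zero,
$$s\,|\phi(t)-\phi(s)|\lesssim|t-s|,\tag{6}$$
$$f^*(t)-f^*(s)-\phi(s)(t-s)\gtrsim\max(s,t)^{q-2}(t-s)^2.\tag{7}$$
For $q\ge2$, (6) holds because $\phi$ is Lipschitz on $[0,C]$. For $q<2$, it follows from $|y^{q-1}-1|\le|y-1|$ with $y=t/s$, the case $s=0$ being trivial. The left side of (7) equals
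$$(q-1)(t-s)^2\int_0^1(1-\lambda)\big(s+\lambda(t-s)\big)^{q-2}d\lambda.$$
For $\lambda\in[1/4,3/4]$, the base of the power lies between $\max(s,t)/4$ and $\max(s,t)$. This proves (7).

### A.1 Error Decomposition

**Lemma 8.** We have $V(\theta^\circ)\lesssim\eta$ and $\mathbb E[G(\theta,\theta^\circ)]\ge S(\zeta)-O(\eta)$.

*Proof.* For any function $h(x)$ bounded by $C$, equation (2) gives
$$\mathbb E\big[h(\Delta\nu^\circ-\phi(\zeta^\circ))\big]=\mathbb E\big[h\big(\Delta(\nu^\circ-\nu^*)+\phi(w)-\phi(\zeta^\circ)\big)\big]=O(\eta).$$
This handles $T_1$ and $T_2$. By (1), $\mathbb E[T_3(\theta^\circ,\theta')]=\mathbb E[(\zeta^\circ-w)\Delta k]$, which is $O(\eta)$ because $|k|\le B$.

For the second claim, note that $|J(\nu,\zeta^\circ)-J(\nu,w)|\lesssim B\|\zeta^\circ-w\|_1\le\eta$ and $|J(\nu^\circ,\zeta)-J(\nu^*,\zeta)|\lesssim\eta$. Now apply (4). ∎

**Lemma 9.** We have $\|\zeta-w\|_1\lesssim R$ and $\|\zeta-w\|_2^2\lesssim R^{\bar p}$.

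*Proof.* Put $u=\zeta-\zeta^\circ$, $U=\max\nu^\circ-\nu^\circ\in[0,B]$ and $k=U\operatorname{sign}(u)$. By (1),
$$\mathbb E[u\,\Delta k]=\mathbb E[T_3(\theta,\theta^\circ)]-\mathbb E[(\zeta^\circ-w)\Delta k]\le V(\theta)+O(\eta).$$
Since $U\ge0$, we have pointwise
$$u\,\Delta k\ge|u|\,\Delta U=|u|\big((1-\gamma)\max\nu^\circ-\Delta\nu^\circ\big).$$
By (1), (2) and Jensen's inequality, $(1-\gamma)\mathbb E[\nu^*(x_0)]=\mathbb E[w^q]\ge1$. Hence $(1-\gamma)\max\nu^\circ\ge1-\eta$. Also, $\mathbb E[|u|\Delta\nu^\circ]=\mathbb E[|u|\phi(w)]+O(\eta)$. Replacing $u$ by $\zeta-w$ costs a further $O(\eta)$, so
$$\mathbb E\big[|\zeta-w|\,(1-\phi(w))\big]\le V(\theta)+O(\eta).$$
On $\{w<1/2\}$ we have $1-\phi(w)\ge1-2^{1-q}>0$, and elsewhere $|1-\phi(w)|\lesssim1$. Therefore
$$\|\zeta-w\|_1\lesssim\mathbb E\big[|\zeta-w|\mathbf 1\{w\ge1/2\}\big]+V(\theta)+\eta.$$
By (7) and Cauchy–Schwarz, the first term is $O(\sqrt{S(\zeta)})$. This proves the first claim.

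If $q\le2$, then (7) gives $\|\zeta-w\|_2^2\lesssim S(\zeta)\le R^2$. If $q>2$, it gives $\mathbb E|\zeta-w|^q\lesssim R^2$. Hölder's inequality then yields
$$\|\zeta-w\|_2^2\le\|\zeta-w\|_1^{\frac{q-2}{q-1}}\big(\mathbb E|\zeta-w|^q\big)^{\frac1{q-1}}\lesssim R^{\frac q{q-1}}=R^p.\qquad∎$$

### A.2 Statistical Error

**Lemma 10.** We have $\mathbb E[G(\theta,\theta^\circ)^2]\lesssim BR+B^2R^{\bar p}$.

*Proof.* Let $g=\nu-\nu^\circ$. Then
$$G(\theta,\theta^\circ)=\zeta^\circ\Delta g-(1-\gamma)g(x_0)-(\zeta-\zeta^\circ)\Delta\nu^\circ+f^*(\zeta)-f^*(\zeta^\circ).$$
Use $(\zeta^\circ)^2\le Cw+C|\zeta^\circ-w|$, the bound $B^2\|\zeta^\circ-w\|_1\le B\eta$, and Lemma 9. These give
$$\mathbb E[G^2]\lesssim\mathcal E+B\eta+B^2R^{\bar p},\qquad \mathcal E:=\mathbb E[w(\Delta g)^2]+(1-\gamma)^2\mathbb E[g(x_0)^2].$$
It remains to show that $\mathcal E\lesssim BR$.

Every function $k$ satisfies $2k(x)\Delta k-(\Delta k)^2=k(x)^2-\gamma^2k(x')^2\ge\Delta(k^2)$. Applying (1) to $k^2$ gives
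$$\mathbb E[w(\Delta k)^2]+(1-\gamma)\mathbb E[k(x_0)^2]\le2\,\mathbb E[w\,k\,\Delta k].\tag{8}$$

Put $\bar g=\bar\nu-\bar\nu^\circ$, which differs from $g$ by a constant and satisfies $|\bar g|\le B$. Let
$$b=\mathbb E[\bar g(x_0)],\qquad k=\bar g-b,\qquad \kappa=(1-\gamma)\mathbb E[g(x_0)]=\mathbb E[w\Delta g].$$
Then $|b|\le B$, $|k|\le2B$ and $|\kappa|\lesssim1$. Moreover, $\Delta g=\Delta k+\kappa$ and $(1-\gamma)g=(1-\gamma)k+\kappa$. By (8),
$$\mathcal E\lesssim\kappa^2+\mathbb E[wk\Delta k]=\kappa^2+\mathbb E[w\bar g\Delta g]-b\kappa-\kappa\,\mathbb E[wk]\lesssim B\max_{h\in\{1,\ \bar g/B\}}\big|\mathbb E[wh\Delta g]\big|.$$
For either choice of $h$, equation (2) gives
$$\begin{aligned}\mathbb E[wh\Delta g]={}&\mathbb E[\zeta^\circ h(\Delta\nu-\phi(\zeta))]+\mathbb E[(w-\zeta^\circ)h(\Delta\nu-\phi(\zeta))]\\&+\mathbb E[wh(\phi(\zeta)-\phi(w))]-\mathbb E[wh\,\Delta(\nu^\circ-\nu^*)].\end{aligned}$$
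The first term is the mean of $T_1(\theta,\theta^\circ)$ or $T_2(\theta,\theta^\circ)$, so its absolute value is at most $V(\theta)$. The second and fourth terms are $O(\eta)$. The third is $O(R)$ by (6) and Lemma 9. Thus $\mathcal E\lesssim BR$. ∎

### A.3 Putting It All Together

*Proof of Theorem 4.* Let $\xi=\sqrt{L/N}$. All errors are $O(1)$, so we may assume $\eta\le1$ and $B\xi\le1$. Then $\xi^2\le B^2\xi^2\le\Gamma$.

Apply the Hoeffding and Bernstein inequalities with a union bound. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
$$|\hat V(\theta)-V(\theta)|\lesssim B\xi,\qquad|(\hat{\mathbb E}-\mathbb E)[\zeta r]|\lesssim\xi,$$
$$|(\hat{\mathbb E}-\mathbb E)[G(\theta,\theta^\circ)]|\lesssim\xi\sqrt{\mathbb E[G(\theta,\theta^\circ)^2]}+B\xi^2.$$
On this event, $\hat V(\theta)^2\ge V(\theta)^2/2-O(B^2\xi^2)$, and Lemma 8 gives $\hat V(\theta^\circ)^2\lesssim\eta+B^2\xi^2$. Since $R^2\le3(S(\zeta)+V(\theta)^2+\eta^2)$, Lemmas 8 and 10 imply
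$$\Phi(\theta,\theta^\circ)\ge\tfrac16R^2-O\big(\eta+B^2\xi^2+\xi\sqrt{BR}+B\xi R^{\bar p/2}\big).$$
By Young's inequality, the contribution of the last two terms is at most
$$\tfrac1{12}R^2+O\big((B\xi^2)^{2/3}+(B\xi)^{4/(4-\bar p)}\big).$$
Consequently,
$$\Phi(\theta,\theta^\circ)\ge\tfrac1{12}R(\theta)^2-O(\Gamma)\quad\text{for all }\theta.\tag{9}$$

The function $\Phi$ is antisymmetric, so (9) also gives $\max_{\theta'}\Phi(\theta^\circ,\theta')\le O(\Gamma)$. For the minimizer $\hat\theta$ in (5),
$$\tfrac1{12}R(\hat\theta)^2-O(\Gamma)\le\Phi(\hat\theta,\theta^\circ)\le\max_{\theta'}\Phi(\hat\theta,\theta')\le\max_{\theta'}\Phi(\theta^\circ,\theta')\le O(\Gamma).$$
Lemma 9 now bounds the error of $\hat\zeta$, and $|\hat\rho-\rho|\le\|\hat\zeta-w\|_1+O(\xi)$. Finally, $\Gamma$ grows at most linearly in $\log(1/\delta)$, so integrating the tail gives the bounds in expectation. ∎

## B Proofs of the Lower Bounds

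All instances below have one action and deterministic rewards. Let $M\ge1$ be a Lipschitz constant of $\phi$ on $[1/2,3/2]$. In each proof, $c>0$ is a sufficiently small constant depending only on $p$.

We use Le Cam's bound [17]. Suppose two data laws, or mixtures of laws, have total variation distance at most $a$, and their values of $\rho$ differ by $D$. Then every estimator has worst-case MSE at least $D^2(1-a)/8$.

### B.1 Proof of Theorem 2

Let $m_*$ be the minimum in the statement, and set
$$t=\frac{\sqrt{m_*}}{8M},\qquad h=\max\Big\{1-\gamma,\ \frac{2Mt}{B}\Big\}.$$
Then $t\le1/8$, $h\le1/2$ and $ht^2\le K/(64N)$.

The states are $(i,\sigma)\in[K]\times\{\pm1\}$. Both $d^{\mathcal D}$ and $\beta$ are uniform, and the reward is $\mathbf 1\{\sigma=1\}$. In instance $v\in\{\pm1\}^K$, the state $(i,\sigma)$ moves to $(i,-\sigma)$ with probability $h(1-\sigma v_it)$ and otherwise stays.

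Put $\Lambda=1-\gamma+2\gamma h$. Solving (1) and (2) gives
$$w_v(i,\sigma)=1+\sigma v_i\tau,\qquad\tau=\frac{2\gamma ht}{\Lambda},\qquad\operatorname{span}(\nu_v^*)=\frac{\phi(1+\tau)-\phi(1-\tau)}{\Lambda}.$$
The last formula uses that $\nu_v^*$ takes the same two values on every pair. Since $1-\gamma\le h\le2\gamma h$, we have $\tau\in[t/2,t]$, and the span is at most $2Mt/h\le B$. The classes $\mathcal H=\{w_v\}$ and $\mathcal F=\{\nu_v^*\}$ therefore satisfy Assumption 1.

Suppose $v$ and $v'$ differ only in coordinate $i$. A transition starts in pair $i$ with probability $1/K$. The Bernoulli bound $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$ shows that the divergence between the datasets is at most
$$\frac NK\cdot\frac{(2ht)^2}{h/8}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For any $\hat w$, its mean absolute errors on pair $i$ against $w_v$ and against $w_{v'}$ sum to at least $2\tau$. Hence the two expected errors sum to at least $\tau$. Averaging over $i$ and $v$ gives $\max_v\mathbb E_v\|\hat w-w_v\|_1\ge\tau/2$, and Jensen's inequality proves the first claim. For $K=1$, the values are $(1\pm\tau)/2$, and Le Cam's bound proves the second. ∎

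### B.2 Hiding Part of the State

**Lemma 11.** Consider two instances on $X$ whose values differ by $D$. Let $\psi$ be a map on $X$ such that the reward is the same function of $\psi(x)$ in both instances. Suppose that, after every sampled state is replaced by its image under $\psi$, the two datasets are within total variation distance $1/2$.

Then there is a finite family of instances on a common state space on which every estimator has worst-case MSE at least $D^2/32$. Each member has the same value, range of $w$ and span of $\nu^*$ as one of the two original instances. It also has the same $\epsilon_{approx}$, for classes consisting of functions of $\psi$.

*Proof.* Replace $X$ by $X\times[m]$, where $m=18N^2$. Draw the second coordinate uniformly and independently under $d^{\mathcal D}$, under $\beta$, and at each transition. Then rename the states by a permutation of each fiber $\psi^{-1}(y)\times[m]$. These operations preserve the listed quantities.

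Choose the permutations uniformly at random. With probability at least $1-9N^2/(2m)=3/4$, the $3N$ sampled second coordinates are distinct. This event is independent of the original sample. Given this event and the sequence of $\psi$-values, the observed states are uniformly chosen distinct elements of their fibers, under either instance. The two mixtures are thus within total variation distance $1/2+1/4$, and Le Cam's bound applies. ∎

In both applications, $d^{\mathcal D}$ and $\beta$ are constant on fibers. They are therefore the same throughout the family and may be revealed to the estimator.

### B.3 Proof of Theorem 3

Set $\alpha=c\epsilon/B$ and $h=\sqrt{3Mc\epsilon}/B$. Take $c$ small enough that $h\le1/4$ and $\alpha\le h/8$. With $c_0=\sqrt{3Mc}$, the hypothesis reads $1-\gamma\le h$.

There are four states, $u_\pm$ and $g_\pm$. Let $d^{\mathcal D}(g_\pm)=\alpha$ and $d^{\mathcal D}(u_\pm)=1/2-\alpha$. Let $\beta$ be uniform on $\{u_+,u_-\}$, and let the reward be $\mathbf 1\{x=u_+\}$. In instance $v\in\{\pm1\}$:

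- $u_\sigma$ moves to $u_{-\sigma}$ with probability $h$, moves to $g_v$ with probability $\alpha$, and otherwise stays;
- $g_\sigma$ moves to $u_\sigma$.

Let $\psi$ merge $g_+$ with $g_-$. The two data laws then coincide after applying $\psi$.

Put $\Lambda=1-\gamma+\gamma(2h+\alpha)\in[h,4h]$ and $Z=1/(1+\gamma\alpha)$. The flow equation gives $d^\pi(g_v)=\gamma\alpha Z$, $d^\pi(g_{-v})=0$, and
$$d^\pi(u_{\pm v})=\frac{Z\pm\tau}2,\qquad\tau=\frac{\gamma^2\alpha Z}{\Lambda}\in\Big[\frac{\alpha}{32h},\frac\alpha h\Big].$$
The two values differ by $\tau$, and $\tau^2\gtrsim\alpha^2/h^2=c\epsilon/(3M)$. Also, $w(u_\pm)\in[1/2,3/2]$ and $w(g_\pm)\in[0,1]$. By (2),
$$|\nu^*(u_+)-\nu^*(u_-)|=\frac{|\phi(w(u_+))-\phi(w(u_-))|}{\Lambda}\le\frac{3M\alpha}{h^2}=B,$$
and $\nu^*(g_\sigma)-\nu^*(u_\sigma)=\phi(w(g_\sigma))-(1-\gamma)\nu^*(u_\sigma)$ has absolute value at most $\phi(3/2)$.

Let $\zeta_v$ and $\nu_v$ agree on $u_\pm$ with the correction and critic of instance $v$. On $g_\pm$, set $\zeta_v=0$ and $\nu_v=\nu_v(u_+)$. These are functions of $\psi$, and the classes $\{\zeta_+,\zeta_-\}$ and $\{\nu_+,\nu_-\}$ satisfy Assumption 1.

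Their errors in instance $v$ are supported on $g_\pm$. There they are at most $1$ for $\zeta_v$ and $\phi(\zeta_v)$, and at most $B+\phi(3/2)$ for $\nu_v$. The states $x$, $x'$ and $x_0$ lie in this set with probabilities at most $2\alpha$, $\alpha$ and $0$. Hence $\epsilon_{approx}\lesssim B\alpha=c\epsilon$, with a constant depending only on $p$. For small $c$, this gives $\epsilon_{approx}\le\epsilon$. Lemma 11 completes the proof. ∎

### B.4 Proof of Theorem 6

The states are $(y,z)\in\{\pm1\}^2$. Let $d^{\mathcal D}$, $\beta$ and every row of $P$ be uniform, and let $r=\mathbf 1\{y=1\}$. Then $w\equiv1$, $\nu^*\equiv1/(1-\gamma)$ and $\rho=1/2$. Set
$$\kappa=N^{-1/4},\qquad g=\frac{z+\kappa y}4,\qquad t_0=\frac{\kappa}{8M},$$
and take $\mathcal F=\{\nu^*,\nu^*+g\}$ and $\mathcal H=\{1,1+t_0y\}$. Assumption 1 holds with $B=1$.

For $s\in[0,1]$ and $t\in[0,t_0]$, the empirical objective at $(\nu^*+sg,\ 1+ty)$ is
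$$s(A_0+tA_1)+\hat{\mathbb E}[ty-f^*(1+ty)],$$
where $A_0=\hat{\mathbb E}[\Delta g-(1-\gamma)g(x_0)]$ and $A_1=\hat{\mathbb E}[y\,\Delta g]$. Consider the event
$$A_0<-\kappa^2,\qquad|A_1-\kappa/4|<\kappa/8,\qquad|\hat{\mathbb E}[r]-1/2|\le t_0/8.$$
The summands of $A_0$ are centered, bounded by $1$, and have variance at least $1/16$. By the Berry–Esseen theorem, the first condition holds with probability at least $\Pr(\mathcal N(0,1)<-4)-O(N^{-1/2})$. Since $\mathbb E[A_1]=\kappa/4$, Chebyshev's inequality shows that the other two fail with probability $O(N^{-1/2})$. For $N\ge N_0(p)$, the event thus has probability at least a positive constant.

On this event, $A_0+tA_1<0$ for all $t\le t_0$. Thus $s=1$ is the unique minimizer for every $t$. At $s=1$, the derivative in $t$ is at least $A_1-Mt>0$. Either order of optimization therefore returns $(s,t)=(1,t_0)$, over the classes or over their convex hulls. The reported value is
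$$\hat{\mathbb E}[(1+t_0y)r]=(1+t_0)\,\hat{\mathbb E}[r]\ge\tfrac12+\tfrac{t_0}4.$$
The MSE is therefore $\gtrsim t_0^2\gtrsim N^{-1/2}$. ∎

### B.5 Proof of Theorem 7

We use a chain that circles quickly in a hidden direction but appears to diffuse slowly. Set
$$n=3\lceil N^{1/4}\rceil,\qquad h=n^{-2},\qquad\tau=c/n,\qquad\lambda=\gamma(1-h),\qquad a_k=\cos(2\pi k/n).$$
The hypothesis gives $1-\gamma\le h$, so $\gamma\ge1/2$ and $1-\lambda\le2h$.

The states are $(k,\sigma)\in\mathbb Z_n\times\{\pm1\}$. Both $d^{\mathcal D}$ and $\beta$ are uniform, and the reward is $(1+a_k)/2$. In instance $v\in\{\pm1\}$, the chain moves from $(k,\sigma)$ to $(k+\sigma,\sigma)$ with probability $1-h$. Otherwise it restarts from the distribution whose density relative to uniform is
$$\ell_v(k,\sigma)=1+\frac{v\tau\,(a_k-\lambda a_{k-\sigma})}{\gamma h}.$$
This density has mean one. Since $|a_k-\lambda a_{k-\sigma}|\le2\pi/n+2h\le7/n$, it satisfies $|\ell_v-1|\le14c\le1/2$.

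**The correction.** The function $w_v(k,\sigma)=1+v\tau a_k$ solves the flow equation
$$w(k,\sigma)=1-\gamma+\lambda\,w(k-\sigma,\sigma)+\gamma h\,\ell_v(k,\sigma).$$
It lies in $[1/2,3/2]$ and gives $\rho=1/2+v\tau/4$. Take $\mathcal H=\{w_+,w_-\}$.

**The critic.** By (2), up to an additive constant,
$$\nu^*(k,\sigma)=\sum_{t\ge0}\lambda^t\big(\phi(w_v(k+t\sigma,\sigma))-\mathbb E[\phi(w_v)]\big).$$
The terms in parentheses have period $n$, sum to zero over a period, and are bounded by $2M\tau$. Their partial sums are therefore bounded by $2M\tau n=2Mc$. Abel summation gives $\operatorname{span}(\nu^*)\le4Mc\le1$.

**The data.** Let $\psi(k,\sigma)=k$, and also reveal which transitions are restarts. This can only increase the divergence between the two data laws. They then differ only in the position after a restart, whose density is
$$\bar\ell_v(k)=1+v\tau a_k\,\frac{1-\lambda\cos(2\pi/n)}{\gamma h}.$$
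Since $1-\lambda\cos(2\pi/n)\le(2+2\pi^2)h\le22h$, we have $|\bar\ell_v-1|\le44\tau$. Also $\bar\ell_v\ge1/2$. Bounding KL by $\chi^2$, the divergence between the datasets is at most
$$2Nh(88\tau)^2=2\cdot88^2c^2N/n^4\le1/2$$
for small $c$. Pinsker's inequality and Lemma 11, with $D=\tau/2$, give worst-case MSE $\gtrsim\tau^2\gtrsim N^{-1/2}$. ∎
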